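# An elementary proof of robust identification of sparse segments, with a corrected tuning

Claude

*Autonomous unpublished manuscript*

**Summary.** The robust segment identifier of Cai, Jeng and Li locates sparse short segments by scanning local medians. We give a short, self-contained proof of its consistency, under their assumptions on the signal, the symmetric noise and the scale estimator, and with their constant in the signal strength. One comparison with the median of uniform variables replaces the Gaussian coupling. Their theorem needs a correction: with its stated threshold and bin size, the probability of a false detection tends to 1, even for Gaussian noise. Its assertion about locating the segments holds as stated. The whole theorem holds if the threshold is multiplied by a suitable factor tending to 1, or if the threshold is kept and the bins are suitably enlarged. The order of the threshold correction is the smallest possible.

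*Keywords*: Local median; Robust segment identifier; Scan statistic; Sub-Gaussian variable

## 1. Introduction

Copy number variants appear in sequencing data as short stretches on which the read depth is shifted. The sequence is very long and the noise distribution is unknown. Cai *et al.* (2012), henceforth CJL, studied this problem in the model

$$Y_i=\sum_{j=1}^q\mu_j\mathbf 1\{i\in I_j\}+\xi_i,\qquad 1\le i\le n. \tag{1}$$

Here $\mathbb I=\{I_1,\dots,I_q\}$ is an unknown family of disjoint intervals. The errors are independent, with a fixed symmetric density $h$ such that

$$h_0:=h(0)>0,\qquad |h(y)-h_0|\le Cy^2\quad\text{near }0. \tag{2}$$

The hypotheses are $H_0:\mathbb I=\emptyset$ and $H_1:\mathbb I\ne\emptyset$.

For Gaussian noise, Arias-Castro *et al.* (2005) found the detection boundary. Jeng *et al.* (2010) identified the segments by a greedy selection rule, and Kou (2017) studied identification further. For unknown noise, Arias-Castro *et al.* (2018) analysed permutation and rank scans. The robust segment identifier (RSI) of CJL instead takes medians over bins of $m$ observations and applies the greedy rule to them, with a threshold of $\sqrt{2\log n}$ estimated standard deviations.

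The main result of CJL, their theorem 4, takes $m=\log^{1+b}n$ with $0<b<1$. It asserts that the RSI is consistent for sparse, short and separated segments that have length at least $\log^2n$ and satisfy

$$\mu_j\sqrt{|I_j|}\ge\sqrt{2(1+\varepsilon)\log n}\,/(2h_0) \tag{3}$$

for a fixed $\varepsilon>0$. Consistency has two parts: with probability tending to 1, every segment is located under $H_1$, and nothing is selected under $H_0$.

The second part is false for this tuning (theorem 3 below), so the theorem cannot be proved exactly as printed. We prove the first part as printed, and the whole theorem after either of two changes:

- multiply the threshold by $\sqrt{1+\varepsilon_n}$, where $\varepsilon_n\to0$ is a sufficiently large multiple of $\log(n)/m$;
- keep the threshold and take $m=\lceil\log^2n/\sqrt{\log\log n}\rceil$.

Neither change adds an assumption on the signal or the noise. CJL mention an $o(1)$ inflation of the threshold after their theorem 1, but treat it as optional.

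The argument of CJL, which is the only earlier one known to us, rests on a quantile coupling for medians (Brown *et al.*, 2008; Cai and Zhou, 2009), a moderate deviation inequality and a multiscale Gaussian bound. It then counts exceedances and treats several kinds of competing interval separately. Our proof needs only beta integrals and the inequalities of Jensen, Chernoff and Ville. There are two simplifications. First, a clipped median is sub-Gaussian with asymptotically the right constant, so no coupling remainder has to be scanned. Second, the greedy rule can discard a true segment only in favour of an interval that overlaps it. There are only $n^{o(1)}$ such intervals, so the noise is negligible on all of them at once.

Section 2 treats the medians and detection. Section 3 states the identification theorem, and Section 4 shows that a correction is necessary. Section 5 is a discussion, and all proofs are in Appendix A.

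## 2. Clipped medians and robust detection

Throughout we assume model (1), condition (2) and

$$\rho:=\log(n)/m\to0,\qquad \log m=o(\log n),\qquad 0\le\varepsilon_n\to0. \tag{4}$$

Bounds are asserted for sufficiently large $n$. The positive constants $c$ and $C$ depend only on $h$ and may change between occurrences. As in CJL we take $\mu_j>0$. Signals of both signs are covered at the end of Appendix A.5.

### 2.1. Local median transformation

Let $T=\lfloor n/m\rfloor$ and $J_k=\{(k-1)m+1,\dots,km\}$ for $1\le k\le T$. Put

$$X_k=\operatorname{median}\{Y_i:i\in J_k\},\qquad \eta_k=\operatorname{median}\{\xi_i:i\in J_k\},\qquad \sigma=\frac1{2h_0\sqrt m}.$$

For even $m$ the median is the average of the two middle values. For an interval $B\subseteq\{1,\dots,T\}$ write $X(B)=\sum_{k\in B}X_k/\sqrt{|B|}$, and use the same notation for other sequences.

**Lemma 1.** There are a number $\tau$ with $\sigma\le\tau\le\sigma(1+C\rho)$ and independent variables $W_1,\dots,W_T$ such that

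$$E\exp(tW_k)\le\exp(\tau^2t^2/2)\quad(t\in\mathbb R),\qquad P(W_k=\eta_k\text{ for all }k)\ge1-4/n.$$

The proof uses the fact that the even moments of a centred symmetric beta variable are dominated by Gaussian moments. This is known (Marchal and Arbel, 2017), and we include the one-line calculation. Even $m$ is handled by deleting one observation, a device familiar from the jackknife (Efron, 1982).

### 2.2. Robust segment detection

The detector rejects $H_0$ if $\max_BX(B)>\lambda_n$, where the maximum is over all intervals and

$$\lambda_n=\sigma\sqrt{2(1+\varepsilon_n)\log n}.$$

The threshold of CJL is the case $\varepsilon_n=0$.

**Lemma 2.** For $u\ge1$, the variables of lemma 1 satisfy

$$P\{\max_BW(B)>\tau u\}\le2T(2+u\log T)\exp(-u^2/2).$$

This combines two standard devices from sequential analysis: restarting a test at every position (Lorden, 1971), and using a geometric grid of exponential supermartingales (see Howard *et al.* (2021)).

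**Theorem 1.**

(a) There is a constant $C_0>0$, depending only on $h$, such that

$$P_{H_0}\{\max_BX(B)>(1-\rho)\lambda_n\}\le C\,\frac{\log^{3/2}n}{m}\,n^{C_0\rho-\varepsilon_n}+\frac4n. \tag{5}$$

(b) If some segment satisfies $|I_j|/m\to\infty$ and condition (3), then $P_{H_1}\{\max_BX(B)>\lambda_n\}\to1$.

The factor $1-\rho$ leaves room for estimating $\sigma$. Bound (5) tends to 0 under either of the following tunings.

- **Tuning A:** $m\sim\log^{1+b}n$ with $0<b<1$, and $\varepsilon_n\ge2C_0\rho$.
- **Tuning B:** $\varepsilon_n=0$ and $\log^2(n)/m=o(\log\log n)$.

Under tuning A we have $n^{C_0\rho-\varepsilon_n}\le\exp(-c\log^{1-b}n)$. The choice $\varepsilon_n=\rho\log\log n$ is admissible and requires no knowledge of $h$. Under tuning B the bound is at most $(\log n)^{-1/2+o(1)}$. The rate $C/\sqrt{\log T}$ stated in theorem 1 of CJL follows under tuning A, and also when $\varepsilon_n=0$ and $m\ge\log^2n$.

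## 3. Robust segment identification

Given a length bound $L$ and a scale estimator $\hat\sigma$, put $\lambda_n^*=\hat\sigma\sqrt{2(1+\varepsilon_n)\log n}$. Call an interval $B\subseteq\{1,\dots,T\}$ a *candidate* if $|B|\le L/m$. The RSI operates as follows.

*Step 1*: list the candidates with $X(B)>\lambda_n^*$.

*Step 2*: select a listed interval with the largest $X(B)$, and delete every listed interval that meets it, itself included. Repeat until the list is empty.

*Step 3*: report the family $\hat{\mathbb I}$ of the sets $\bigcup_{k\in B}J_k$, where $B$ ranges over the selected intervals.

Accuracy is measured by $D(I,I')=1-|I\cap I'|/\sqrt{|I||I'|}$. Let $\underline s$ and $\bar s$ be the smallest and largest segment lengths. Let $\underline d$ be the smallest distance between two segments, with $\underline d=\infty$ if $q=1$. We assume that

$$\underline s/m\to\infty,\qquad \bar s\le L<\underline d,\qquad \log(qL)=o(\log n). \tag{6}$$

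As in CJL, the estimator is assumed to satisfy, under both hypotheses,

$$\hat\sigma-\operatorname{sd}(\eta_1)=O_P(n^{-\gamma})\quad\text{for some }\gamma>0. \tag{7}$$

This presupposes that $\operatorname{sd}(\eta_1)$ is finite. The next lemma relates it to $\sigma$.

**Lemma 3.** If the noise median has finite variance for some bin size, then $\operatorname{sd}(\eta_1)=\sigma\{1+O(1/m)\}$. Consequently, condition (7) implies that

$$\hat\sigma/\sigma=1+o_P(\rho). \tag{8}$$

We can now state the main result.

**Theorem 2.** Assume conditions (1), (2), (4) and (6), condition (3) for every $j$, and condition (7) or merely (8).

(a) For every $\varepsilon_n$ allowed by (4), including $\varepsilon_n=0$,

$$P_{H_1}\Big\{\max_{I_j\in\mathbb I}\min_{\hat I\in\hat{\mathbb I}}D(\hat I,I_j)>\delta_n\Big\}\to0,\qquad\text{where}\quad\delta_n=6\sqrt{\frac{\log(qL/m)}{\log n}}+\frac{10m}{\underline s}\to0.$$

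The minimum over an empty family is taken to be 1.

(b) Under tuning A or tuning B, $P_{H_0}(|\hat{\mathbb I}|>0)\to0$.

CJL assume that $\underline s\ge\log^2n$, that $\bar s\le L<\underline d$, and that $\log q$ and $\log L$ are $o(\log n)$. These assumptions imply (6) under tuning A. They also imply (6) under tuning B with $m=\lceil\log^2n/\sqrt{\log\log n}\rceil$. In either case theorem 2 gives the full conclusion of their theorem 4, for every signal and noise distribution that it covers.

## 4. Necessity of the correction

**Theorem 3.** Let the noise be standard normal and $\beta=(\pi-3)/6$, or standard Cauchy and $\beta=(\pi^2-3)/6$. Let $m\sim\log^{1+b}n$ with $0<b<1$, let $L\ge m$, and assume condition (7) or (8). If $0\le\varepsilon_n\le\beta\rho$, then

$$P_{H_0}(|\hat{\mathbb I}|>0)\ge P\big(\max_k\eta_k>\lambda_n^*\big)\to1.$$

Taking $\varepsilon_n=0$ and $\hat\sigma=\operatorname{sd}(\eta_1)$ gives a counterexample to theorem 4 of CJL. Taking $\hat\sigma=\sigma$ gives one to the type I error claims in their theorems 1 and 2 when $b<1$. The order $\rho$ in tuning A therefore cannot be reduced over the class (2).

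The cause is that, at $\sqrt{2\log n}$ standard deviations, the tail of a single median exceeds the Gaussian tail by a factor of at least $\exp(c\log^{1-b}n)$. Binning reduces the number of variables only by the factor $m$. In CJL the gap lies in their inequality (29), where a bound quoted for bounded arguments is applied at arguments of order $\sqrt{\log T}$. The sensitivity of scans to non-Gaussian tails was studied, for a fixed distribution, by Kabluchko and Wang (2014).

## 5. Conclusion and further discussion

Consistency of the RSI requires only an upper bound on the moment-generating function of a clipped median. Clipping costs a relative error of order $\log(n)/m$ in the scale. Theorem 3 shows that, for the bin sizes of CJL, the threshold must allow for an error of this order.

We have not revisited the minimax lower bound in theorem 3 of CJL, which is a separate result and plays no part in consistency. As in their theorem 4, the accuracy of $\hat\sigma$ is a hypothesis, and we make no claim about a particular estimator.

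## Appendix A: Proofs

We use two classical inequalities besides Jensen's.

- *Chernoff's bound*: if $Ee^{tZ}\le e^{\tau^2t^2/2}$ for all real $t$, then $P(|Z|\ge x)\le2e^{-x^2/(2\tau^2)}$ for $x>0$.
- *Ville's inequality* (Ville, 1939): a non-negative supermartingale that starts at 1 ever reaches a level $x>0$ with probability at most $1/x$.

### A.1. Proof of lemma 1

Consider one bin, with median $\eta$, and let $\mathcal F$ be the $\sigma$-field generated by its errors. If $m$ is odd, put $\xi^*=\eta$. If $m$ is even, delete one error uniformly at random and let $\xi^*$ be the median of the rest. It is then the lower or the upper middle value, each with conditional probability $\frac12$. In both cases $\xi^*$ is distributed as the median of $2r+1\in\{m-1,m\}$ independent errors, and

$$\eta=E(\xi^*\mid\mathcal F). \tag{9}$$

Let $G(y)=2\int_0^yh$. This function is odd and non-decreasing, and $G(\xi_i)$ is uniform on $(-1,1)$. Thus $V=G(\xi^*)$ is distributed as the median of $2r+1$ uniform variables, with density proportional to $(1-v^2)^r$. Hence

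$$EV^{2k}=\prod_{i=1}^k\frac{2i-1}{2r+1+2i}\le\frac{(2k)!}{k!\,(2m)^k},\qquad\text{so}\qquad Ee^{tV}=E\cosh(tV)\le e^{t^2/(2m)}. \tag{10}$$

Put $a=3\sigma\sqrt{\log n}$ and $\psi(y)=\max\{-a,\min(y,a)\}$. Since $a^2=O(\rho)$, condition (2) gives $h\ge h_0/(1+C\rho)$ on $[-a,a]$. With this $C$, set $\tau=\sigma(1+C\rho)$, which is at most $3\sigma/2$ for large $n$. Integration on $[-a,a]$, and monotonicity of $G$ outside it, give

$$|\psi(y)|\le\tau\sqrt m\,|G(y)|\qquad\text{for all }y.$$

Define $W=E\{\psi(\xi^*)\mid\mathcal F\}$. By Jensen's inequality, symmetry and (10),

$$Ee^{tW}\le E\cosh\{t\psi(\xi^*)\}\le E\cosh(t\tau\sqrt m\,V)\le e^{\tau^2t^2/2}.$$

If $W\ne\eta$, then a middle value lies outside $[-a,a]$, so $P(|\xi^*|>a\mid\mathcal F)\ge\frac12$. By Chernoff's bound,

$$P(W\ne\eta)\le2P(\tau\sqrt m\,|V|\ge a)\le4e^{-a^2/(2\tau^2)}\le4n^{-2}.$$

Carry out this construction in each bin, and take a union bound over the $T\le n$ bins. ∎

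### A.2. Proof of lemma 2

Rescale so that $\tau=1$, and put $t_i=ue^{-i/u}$ for $0\le i\le\lceil u\log(T)/2\rceil$. For each $i$ and each starting point $k$, the process

$$M_l=\exp\{t_i(W_k+\dots+W_{k+l-1})-lt_i^2/2\},\qquad 0\le l\le T-k+1,$$

is a non-negative supermartingale with $M_0=1$. There are at most $T(2+u\log T)$ such processes.

Suppose that $W(B)>u$, where $B$ starts at $k$ and has length $l$. For $i=\lceil u\log(l)/2\rceil$, the number $v=t_i\sqrt l$ lies in $[ue^{-1/u},u]\subseteq[u-1,u]$. The corresponding process satisfies

$$\log M_l\ge uv-v^2/2=\{u^2-(u-v)^2\}/2\ge(u^2-1)/2.$$

Ville's inequality and a union bound give the result, because $e^{1/2}<2$. ∎

### A.3. Proof of theorem 1

(a) Put $u=(1-\rho)\lambda_n/\tau$. Since $\sigma\le\tau\le\sigma(1+C\rho)$, for a suitable $C_0$ we have

$$1\le u\le2\sqrt{\log n},\qquad u^2/2\ge(1+\varepsilon_n-C_0\rho)\log n.$$

Under $H_0$, $X_k=\eta_k$ for every $k$. Lemmas 1 and 2, with $T\le n/m$, now give (5).

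(b) Define the *core* of $I_j$ as $K_j=\{k:J_k\subseteq I_j\}$. Then $|I_j|-2m\le m|K_j|\le|I_j|$. Since $|I_j|/m\to\infty$, condition (3) gives

$$X(K_j)=\sigma A_j+\eta(K_j),\qquad A_j:=\mu_j\sqrt{|K_j|}/\sigma\ge\sqrt{(2+\varepsilon)\log n}. \tag{11}$$

By lemma 1 and Chernoff's bound, $\eta(K_j)=O_P(\sigma)$. As $\lambda_n/\sigma\sim\sqrt{2\log n}$, we obtain $P\{X(K_j)>\lambda_n\}\to1$. ∎

### A.4. Proof of lemma 3

Suppose that the median of $m_0$ errors has finite variance. It is at least $y$ whenever all $m_0$ errors are. Markov's inequality therefore gives $y^2\{1-G(y)\}^{m_0}\le C$ for $y\ge0$. By symmetry, $y^2\{1-G(y)^2\}^{m_0}\le C$ for all $y$.

In a neighbourhood of 0, condition (2) gives $|2h_0y-G(y)|\le C|G(y)|^3$. Outside that neighbourhood $|G|$ is bounded away from 0. Thus, whenever $|G(y)|<1$,

$$\{2h_0y-G(y)\}^2\le C\,G(y)^6\{1-G(y)^2\}^{-m_0}.$$

In the notation of Appendix A.1, put $U=E(V\mid\mathcal F)$. By (9) and Jensen's inequality, for $r\ge m_0$,

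$$E(2h_0\eta-U)^2\le C\,E\{V^6(1-V^2)^{-m_0}\}=C\,\frac{\operatorname{Beta}(7/2,\,r+1-m_0)}{\operatorname{Beta}(1/2,\,r+1)}=O(m^{-3}),$$

where $\operatorname{Beta}$ is the beta function.

For odd $m$, $U=V$. For even $m$, $|V-U|$ is half the middle spacing of $m$ uniform variables on $(-1,1)$. It has density $m(1-x)^{m-1}$ on $(0,1)$ and second moment $2/\{(m+1)(m+2)\}$. In both cases

$$EU^2=EV^2-E(V-U)^2=1/m+O(m^{-2}).$$

Since $E\eta=0$, the triangle inequality in $L^2$ gives $2h_0\operatorname{sd}(\eta)=m^{-1/2}+O(m^{-3/2})$. This is the first claim. Statement (8) follows because $1/m$ and $n^{-\gamma}/\sigma$ are both $o(\rho)$ under (4). ∎

### A.5. Proof of theorem 2

By lemma 3 we may assume (8), so $|\hat\sigma/\sigma-1|\le\rho$ with probability tending to 1. On that event $\lambda_n^*\ge(1-\rho)\lambda_n$, and part (b) follows from theorem 1.

For part (a), put $\ell=L/m$ and $w=4\sqrt{\log(q\ell)}$. By (6), $\ell\to\infty$ and $w=o(\sqrt{\log n})$. Every core is a candidate, and at most $2q\ell^2$ candidates meet a core. Consider the event that

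$$|\eta(B)|\le\sigma w\quad\text{for every candidate }B\text{ that meets a core}. \tag{12}$$

By lemma 1, Chernoff's bound and $\tau\le3\sigma/2$, it fails with probability at most $4/n+4q\ell^2(q\ell)^{-3}\to0$. Assume from now on that (12) holds and that $\hat\sigma\le(1+\rho)\sigma$. The rest of the proof is deterministic and uniform in $j$.

Fix $j$ and drop it from the notation. By (11) and (12), $X(K)\ge\sigma(A-w)>\lambda_n^*$, so $K$ is listed in step 1. At the moment when $K$ is deleted, the selected interval $B$ meets $K$ and satisfies $X(B)\ge X(K)$.

The reported interval $\hat I=\bigcup_{k\in B}J_k$ meets $I$ and has length at most $L<\underline d$, so it meets no other segment. The median is monotone and commutes with shifts. Hence $0\le X_k-\eta_k\le\mu$ for $k\in B$. Outside $K$ this difference vanishes, except in at most two bins that straddle the ends of $I$. Therefore

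$$\mu\sqrt{|K|}-\sigma w\le X(K)\le X(B)\le\frac{\mu\min(|B|,\,|B\cap K|+2)}{\sqrt{|B|}}+\sigma w.$$

Dividing by $\mu\sqrt{|K|}=\sigma A$ gives

$$\frac{\min(|B|,\,|B\cap K|+2)}{\sqrt{|B||K|}}\ge1-\frac{2w}A\ge\frac12.$$

The first entry of the minimum shows that $\sqrt{|B||K|}\ge|K|/2$. The second then shows that $D(B,K)\le2w/A+4/|K|$. Finally, $|\hat I\cap I|\ge m|B\cap K|$ and $m|K|\ge|I|-2m$, so

$$1-D(\hat I,I)\ge\{1-D(B,K)\}\sqrt{m|K|/|I|}\ge1-D(B,K)-2m/\underline s.$$

Since $A\ge\sqrt{2\log n}$ and $|K|\ge\underline s/(2m)$, we conclude that $D(\hat I,I)\le\delta_n$. ∎

For signals of both signs, use $|X(B)|$ in the procedures and $|\mu_j|$ in condition (3). By symmetry, bound (5) at most doubles. The argument above applies with $|X|$ in place of $X$, after changing the sign of the data when $\mu_j<0$.

### A.6. Proof of theorem 3

Write $z=2h_0x$. As $x\to0$, Taylor expansion gives $G(x)=z-\kappa z^3/12+O(z^5)$, where $\kappa=\pi$ for normal noise and $\kappa=\pi^2$ for Cauchy noise. With $\beta=(\kappa-3)/6>0$, it follows that

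$$-\log\{1-G(x)^2\}=z^2-\beta z^4+O(z^6). \tag{13}$$

Take $x=\sigma\sqrt{(2+3\beta\rho)\log n}$. By (8) and $\varepsilon_n\le\beta\rho$, we have $P(\lambda_n^*\le x)\to1$. Moreover $z^2=2\rho+3\beta\rho^2$, so expression (13) equals $2\rho-\beta\rho^2+O(\rho^3)$.

Let $p=P(\xi_1>x)=\{1-G(x)\}/2$, which tends to $\frac12$, and let $\nu=\lfloor m/2\rfloor+1$. For either parity of $m$, the median exceeds $x$ if exactly $\nu$ of the errors do. By Stirling's formula and $4p(1-p)=1-G(x)^2$,

$$P(\eta_1>x)\ge\binom m\nu p^\nu(1-p)^{m-\nu}\ge\frac c{\sqrt m}\{1-G(x)^2\}^{m/2}=\frac c{n\sqrt m}\exp\big[\{\beta/2+o(1)\}\rho\log n\big].$$

Now $\rho\log n\sim\log^{1-b}n$, whereas $\log m=O(\log\log n)$. Hence $T\,P(\eta_1>x)\to\infty$, and independence gives $P(\max_k\eta_k>x)\to1$. Single bins are candidates because $L\ge m$, so the RSI selects an interval whenever $\max_k\eta_k>\lambda_n^*$. ∎
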